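# The Shadow Capacity of a Noise Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koh and Grewal [Quantum 6, 776 (2022)] showed that classical shadows can be kept unbiased when a known noise channel follows the random unitary. For global Clifford shadows under local noise, the price is a number of samples that grows exponentially with the number of qubits. We ask how much larger than the input state a device must be for this price to disappear.

We answer the question for every noise channel acting independently on blocks of a fixed size. The answer is a sharp threshold, the *shadow capacity*, for which we give a single-letter formula. If the number of input qubits per block is below the threshold, a unitary ensemble matches the noiseless shadow norm up to a factor $1+o(1)$. If it is above, every single-copy protocol, adaptive or not, needs exponentially many samples. The shadow capacity is additive. It lies between the classical and entanglement-assisted capacities of the noisy measurement, and it can be arbitrarily far from either. We evaluate it for depolarizing noise and amplitude damping.

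## 1 Introduction

The classical shadows protocol of Huang, Kueng, and Preskill [1] turns copies of an unknown quantum state into a classical record, from which one can predict properties chosen after the experiment is over. Its global Clifford version is especially economical: it predicts the fidelity with any pure state from a number of copies that does not depend on the system size.

This economy is fragile. Koh and Grewal [2] analyzed the protocol with a noise channel between the unitary and the measurement. If each qubit is misread with probability one percent, their variance is about $1.02^n$ times its noiseless value on $n$ qubits. They also classified the *inconsequential* noise channels, which cost nothing. These are exactly the channels that never change the statistics of the measurement.

In that analysis, the state occupies the whole device. Suppose instead that some qubits are spare. They suffer the same noise as the others, but they start in a known state and can take part in the unitary. *How many spare qubits does it take to make a given noise channel inconsequential?*

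Coding theory suggests that the answer is set by the classical capacity of the noisy measurement. However, a classical shadow does not have to carry a decodable message, and we will see that this guess can be wrong by an unbounded factor. This paper determines the correct threshold.

### 1.1 Main Ideas

#### 1.1.1 Review of Noisy Classical Shadows

Let $\rho$ be an $n$-qubit state and let $D=2^n$. The noiseless protocol applies a random Clifford unitary $U$, measures to obtain $b$, and stores $\hat\rho=(D+1)U^\dagger|b\rangle\langle b|U-\mathbb I$. This is an unbiased estimator of $\rho$. For a traceless observable $O$, the largest second moment of $\operatorname{tr}(O\hat\rho)$ over all input states is [1], [2, Section 4.4.1]

$$\|O\|_{\rm ideal}^2=\frac{D+1}{D+2}\left(\operatorname{tr}(O^2)+2\|O^2\|_{\rm sp}\right)\le 3\operatorname{tr}(O^2).\tag{1}$$

Median-of-means estimation then predicts $M$ observables to error $\varepsilon$ from $O(\varepsilon^{-2}\log(2M)\max_i\operatorname{tr}(O_i^2))$ copies.

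If a channel $\mathcal N$ acts before the measurement, the estimator of [2] multiplies this bound by $(D-1)^2/(\beta-1)^2$, where $\beta=\sum_b\langle b|\mathcal N(|b\rangle\langle b|)|b\rangle$. For a tensor power of a fixed channel that is not inconsequential, $\beta/D$ is exponentially small.

#### 1.1.2 Our Contributions

We keep the noise model of [2] and enlarge the device. It now has $N$ blocks of $k$ qubits, and the noise is $\mathcal E^{\otimes N}$ for a fixed $k$-qubit channel $\mathcal E$. The product noise of [2] is the case $k=1$. The input still has $n$ qubits, and we call $n/N$ the *rate*.

The noisy measurement of one block has effects $E_b=\mathcal E^*(|b\rangle\langle b|)$. We call a state $\sigma$ of one block *resolved* if $\sqrt{E_b}\,\sigma\sqrt{E_b}$ has rank at most one for every $b$. Equivalently, measuring the block leaves a system that purifies $\sigma$ in a pure state, whatever the outcome. The *shadow capacity* is

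$$C_{\rm sh}(\mathcal E)=\max_{\{p_x,\sigma_x\}\text{ resolved}}\Big[I(X:B)+\sum_xp_xH(\sigma_x)\Big].\tag{2}$$

Here the maximum is over finite ensembles of resolved states, $X$ is the label of the state, and $B$ is the noisy outcome.

**Theorem 1.1** (Informal version of Theorem 3.7, part 1). *At any fixed rate below $C_{\rm sh}(\mathcal E)$, there is a unitary ensemble on the device with an unbiased classical shadow whose shadow seminorm is at most $1+2^{-\Omega(n)}$ times the noiseless one, for all traceless observables.*

**Theorem 1.2** (Informal version of Theorem 3.7, part 2). *At any fixed rate above $C_{\rm sh}(\mathcal E)$, every single-copy protocol needs $2^{\Omega(n)}$ copies to predict one fidelity, chosen after the measurements, to constant error. This holds even if the protocol may adaptively choose an arbitrary channel to apply to each copy before the noise.*

Thus, when $C_{\rm sh}>0$, the critical number of spare qubits is $(k/C_{\rm sh}-1)n+o(n)$. There is no interval of rates on which the best overhead is, say, polynomial. We also prove the following.

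- The shadow capacity is additive. It equals $k$ exactly when the noise is inconsequential up to a unitary (Section 6.1).
- It equals the classical capacity of the measurement if the effects commute, or if even one effect is invertible (Section 6.1).
- With one percent readout error per qubit, $0.09n$ spare qubits asymptotically remove the overhead, whereas with $0.08n$ it remains exponential (Section 6.2).
- Some $k$-qubit channels have shadow capacity $(k-1)/2$ and classical capacity below one bit. Arbitrarily weak depolarizing noise pushes their shadow capacity below one (Section 6.2).

Most of the work goes into Theorem 1.2. Imagine that the input is maximally entangled with a reference system $R$. A good shadow must leave $R$ nearly pure, which is a property of all $N$ blocks together. Formula (2) instead constrains each block separately. To connect the two, we show that if $R$ is left with entropy $o(N)$, then most blocks can be measured in such a way that a typical remaining block is nearly resolved.

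### 1.2 Related Work

#### 1.2.1 Classical Shadows Under Noise

Chen, Yu, Zeng, and Flammia [3] treat the setting of [2] with a calibration stage in place of a known channel. Later work covers other ensembles and readout models [4, 5, 6]. Liu, Qin, Xu, Ma, and Liu [7] prove exponential lower bounds for shadows based on 2-designs under local purity-shrinking noise, which rules out a threshold for those protocols. Lower bounds for other noisy learning tasks appear in [8]. We optimize over all encodings into a larger device. A threshold then exists, and to our knowledge it has not been determined before.

#### 1.2.2 Improving Imperfect Measurements

Dall'Arno, D'Ariano, and Sacchi [9] combine several noisy measurements into a better one. Linden and Skrzypczyk [10] use classical block codes to reproduce a basis measurement at a positive rate. Their idea already accounts for Theorem 1.1 at rates below the classical capacity $C_{\rm cl}$ of the measurement [11, 12]. In the other direction, the usual information bound gives the entanglement-assisted capacity $C_{\rm ea}$ [12].

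These two capacities agree for commuting effects, where our threshold is therefore the expected one. In general they differ. Our contribution is to locate the threshold between them and to prove an exponential converse at that point.

#### 1.2.3 Proof Techniques

We borrow three ideas. Measuring a random set of sites to simplify the remaining state follows Brandão and Harrow [13]. The fact that one pretty good measurement extracts information about many coordinates at once was used by Lin and de Wolf [14], and Lemma 5.1 is a variant of their observation. Finally, Section 5.3 adapts the method of Beigi and Tomamichel [15], who prove strong converses for communication by combining blowing-up with a low-degree approximation of the Stinespring projector.

## 2 Mathematical Preliminaries

All spaces are finite-dimensional and logarithms are in base two. We write $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_{\rm sp}$ for the trace, Hilbert–Schmidt, and spectral norms. The adjoint of a channel $\Lambda$ is $\Lambda^*$. We write $H$ for entropy, $I(\cdot:\cdot)$ for mutual information, and $h$ for the binary entropy function.

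### 2.1 Noisy Measurements

Fix a $k$-qubit channel $\mathcal E$ and put $d=2^k$. The blocks are $A_1,\dots,A_N$ and their outcomes are $B_1,\dots,B_N$. For $S\subseteq[N]$, we write $A^S$ and $B^S$ for the corresponding collections, and we abbreviate $A^{[N]},B^{[N]}$ to $A^N,B^N$. For a string $\mathbf b$ of outcomes, $E_{\mathbf b}=\bigotimes_jE_{b_j}$.

In proofs it helps to retain the post-measurement system $A'$. We use the channel

$$\mathcal I(\sigma)=\sum_b|b\rangle\langle b|_B\otimes\big(\sqrt{E_b}\,\sigma\sqrt{E_b}\big)_{A'}$$

and set $L(\sigma)=H(A'|B)_{\mathcal I(\sigma)}$. The function $L$ is continuous and nonnegative, and it vanishes exactly on resolved states. If $R$ purifies $\sigma$, then $RA'$ is pure given $B$. Hence

$$H(R|B)=L(\sigma),\qquad I(R:B)=H(\sigma)-L(\sigma).\tag{3}$$

### 2.2 Continuity and Polynomial Approximation

**Fact 2.1** (Winter [16, Lemma 2]). *Let $\dim A=d$. If two states on $AQ$ have trace distance at most $s$, their conditional entropies $H(A|Q)$ differ by at most*

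$$\varphi(s)=2s\log d+(1+s)\log(1+s)-s\log s.$$

The function $\varphi$ is increasing and concave on $[0,\infty)$, and it tends to zero as $s\to0$.

**Lemma 2.2.** *For every $\alpha\in(0,1/2)$ there is $c_\alpha>0$ such that, for all large $N$, some real polynomial $q$ of degree at most $\alpha N$ satisfies $q(0)=1$ and $|q(x)|\le2^{-c_\alpha N}$ for $x=1,\dots,N$.*

This is a known estimate [17]. A proof is included in Appendix A.1.

## 3 Encoded Classical Shadows

### 3.1 Generating the Classical Shadow

**Definition 3.1** (encoded measurement primitive). An *encoder* is a channel $\Lambda$ from $n\ge1$ qubits to $A^N$. It is *unitary* if it appends $kN-n$ qubits in the state $|0\rangle$ and then applies a unitary. One use of the primitive applies an encoder to a copy of $\rho$, lets $\mathcal E^{\otimes N}$ act, and measures in the computational basis.

The outcome $\mathbf b$ has probability $\operatorname{tr}(F_{\mathbf b}\rho)$, where $F_{\mathbf b}=\Lambda^*(E_{\mathbf b})$. The next quantity takes over the role of $\beta/D$.

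**Definition 3.2** (sharpness). For a state $\omega$ on $RA^N$, let $\omega_{\mathbf b}=\operatorname{tr}_{A^N}[(\mathbb I\otimes E_{\mathbf b})\omega]$. The *sharpness* of a state and of an encoder are

$$\kappa(\omega)=\sum_{\mathbf b}\|\omega_{\mathbf b}\|_{\rm sp},\qquad\kappa(\Lambda)=\frac1D\sum_{\mathbf b}\|F_{\mathbf b}\|_{\rm sp}.$$

Both are at most one. If $\omega$ is the normalized Choi state of $\Lambda$, then $\omega_R=\mathbb I/D$ and $\omega_{\mathbf b}=F_{\mathbf b}^{\mathsf T}/D$, so the two definitions agree.

Also, $\kappa(\omega)$ is the largest expectation of $\sum_{\mathbf b}|v_{\mathbf b}\rangle\langle v_{\mathbf b}|\otimes E_{\mathbf b}$ over unit vectors $v_{\mathbf b}$. These operators lie between $0$ and $\mathbb I$, so $\kappa$ is 1-Lipschitz in trace distance.

Suppose $\kappa(\Lambda)>1/D$. Put $g=(D\kappa(\Lambda)-1)/(D-1)\in(0,1]$, and let $v_{\mathbf b}$ be a top unit eigenvector of $F_{\mathbf b}$. Apply a uniformly random $n$-qubit Clifford unitary $U$ to $\rho$, use the primitive with encoder $\Lambda$, and store

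$$\hat\rho=\frac{\mathbb I}D+\frac{D+1}g\Big(U^\dagger|v_{\mathbf b}\rangle\langle v_{\mathbf b}|U-\frac{\mathbb I}D\Big).\tag{4}$$

As in [2], the shadow seminorm is given by $\|O\|_{{\rm shadow},\Lambda}^2=\max_\rho\mathbb E[\operatorname{tr}(O\hat\rho)^2]$. The following lemma is essentially the computation in [2, Section 4], with $v_{\mathbf b}$ in place of a computational basis vector.

**Lemma 3.3.** *The estimator (4) is unbiased, and $\|O\|_{{\rm shadow},\Lambda}\le g^{-1}\|O\|_{\rm ideal}$ for every traceless observable $O$.*

*Proof.* The first two moments of $\hat\rho$ involve at most three-fold twirls. The Clifford group is a 3-design [18], so we may take $U$ to be Haar random.

We compute the law of $\phi=U^\dagger v_{\mathbf b}$. In the term belonging to $\mathbf b$, Haar invariance lets us average $F_{\mathbf b}$ over the unitaries that commute with $|v_{\mathbf b}\rangle\langle v_{\mathbf b}|$. This replaces $F_{\mathbf b}$ by $s_{\mathbf b}|v_{\mathbf b}\rangle\langle v_{\mathbf b}|+t_{\mathbf b}\mathbb I$, where

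$$t_{\mathbf b}=\frac{\operatorname{tr}F_{\mathbf b}-\|F_{\mathbf b}\|_{\rm sp}}{D-1},\qquad s_{\mathbf b}=\|F_{\mathbf b}\|_{\rm sp}-t_{\mathbf b}.$$

We have $\sum_{\mathbf b} t_{\mathbf b}=1-g$ and $\sum_{\mathbf b} s_{\mathbf b}=Dg$. So $\phi$ has density $D\langle\phi|\rho_g|\phi\rangle$ with respect to the uniform measure, where $\rho_g=g\rho+(1-g)\mathbb I/D$.

This is the law produced by the noiseless protocol on the state $\rho_g$. Therefore $\hat\rho-\mathbb I/D$ has the same first two moments as $g^{-1}$ times the traceless part of a noiseless shadow of $\rho_g$. Both claims follow. ∎

### 3.2 A Lower Bound on the Sample Complexity

A *single-copy protocol* uses the primitive on $N_{\rm tot}$ copies of $\rho$. Each encoder may depend on private randomness and on all earlier outcomes. After the last measurement, the protocol is given the description of a unit vector $\phi$. It *predicts fidelities* if, for every $\rho$ and $\phi$, it then estimates $\langle\phi|\rho|\phi\rangle$ to within $1/5$ with probability at least $2/3$.

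**Lemma 3.4.** *If every encoder has sharpness at most $\kappa_0$, then a single-copy protocol that predicts fidelities has $N_{\rm tot}\ge\frac23\kappa_0^{-1/2}$.*

*Proof.* We use a standard hybrid argument. The fidelities of $|\phi\rangle\langle\phi|$ and $\mathbb I/D$ with $\phi$ differ by at least $1/2$. So the records produced by these two inputs have total variation distance at least $1/3$.

Take $\phi$ uniformly at random. For $F\ge0$, the variable $\langle\phi|F|\phi\rangle$ has mean $\operatorname{tr}F/D$ and second moment $(\operatorname{tr}F^2+(\operatorname{tr}F)^2)/(D(D+1))$. Its variance is therefore at most $\|F\|_{\rm sp}\operatorname{tr}F/D^2$. For any fixed encoder, Cauchy–Schwarz gives

$$\mathbb E_\phi\,\frac12\sum_{\mathbf b}\Big|\langle\phi|F_{\mathbf b}|\phi\rangle-\frac{\operatorname{tr}F_{\mathbf b}}D\Big|\le\frac1{2D}\sum_{\mathbf b}\sqrt{\|F_{\mathbf b}\|_{\rm sp}\operatorname{tr}F_{\mathbf b}}\le\frac{\sqrt{\kappa_0}}2.$$

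Now replace $\mathbb I/D$ by $|\phi\rangle\langle\phi|$ one copy at a time, starting from the last. When a copy is replaced, all earlier copies are maximally mixed, so its encoder is independent of $\phi$. The later rounds apply the same stochastic map in both hybrids. Each replacement thus changes the law of the record by at most $\sqrt{\kappa_0}/2$ on average over $\phi$. Hence $N_{\rm tot}\sqrt{\kappa_0}/2\ge1/3$. ∎

### 3.3 The Shadow Capacity

For a finite ensemble $\{p_x,\sigma_x\}$ of one-block states, resolved or not, let $J=I(X:B)+\sum_xp_xH(\sigma_x)$. Let $C(\epsilon)$ be the supremum of $J$ over ensembles with $\sum_xp_xL(\sigma_x)\le\epsilon$. Thus $C_{\rm sh}=C(0)$.

**Claim 3.5.** *The maximum in (2) is attained, $C_{\rm sh}\le k$, and $C(\epsilon)\to C_{\rm sh}$ as $\epsilon\to0$.*

*Proof.* The convex hull of the image of $\sigma\mapsto(\sigma,\,H(\sigma)-H(B)_\sigma,\,L(\sigma))$ is compact. Its points $(\bar\sigma,s,t)$ are exactly the averages over finite ensembles, and $J=H(B)_{\bar\sigma}+s$ is continuous on it. So the maximum of $J$ on $\{t\le\epsilon\}$ is attained and converges to its maximum on $\{t=0\}$. Holevo's bound gives $J\le H(\bar\sigma)\le k$. ∎

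**Claim 3.6.** *Consider a state $\sum_xp_x|x\rangle\langle x|_X\otimes\omega^x_{RA}$, and let $\sigma_x=\omega^x_A$. Then $I(XR:B)\le J$. Equality holds if every $\omega^x$ is pure and every $\sigma_x$ is resolved.*

*Proof.* Write $I(XR:B)=I(X:B)+\sum_xp_xI(R:B)_{\omega^x}$. Enlarging $R$ to purify $\omega^x$ cannot decrease $I(R:B)_{\omega^x}$. Now apply (3). ∎

We can now state the main result.

**Theorem 3.7.** *Let $\mathcal E$ be a $k$-qubit channel, and let $r>0$ with $r\ne C_{\rm sh}(\mathcal E)$. There are $c>0$ and $N_0$, depending only on $\mathcal E$ and $r$, such that the following hold for $N\ge N_0$.*

1. *If $r<C_{\rm sh}(\mathcal E)$ and $n\le rN$, there is a unitary encoder $\Lambda$ for which (4) is unbiased and*
$$\|O\|_{{\rm shadow},\Lambda}\le(1+2^{-cN})\|O\|_{\rm ideal}\quad\text{for every traceless observable }O.$$
2. *If $r>C_{\rm sh}(\mathcal E)$ and $n\ge rN$, every encoder has sharpness at most $2^{-cN}$. Moreover, every single-copy protocol that predicts fidelities has $N_{\rm tot}\ge2^{cN}$.*

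We prove part 1 in Section 4 and part 2 in Section 5.

## 4 Rates Below the Shadow Capacity

The encoder is a two-layer random code, with one layer for each term of (2). The outer layer is decoded from the outcome. The inner layer is never decoded: it lies in a subspace on which every effect has rank at most one.

**Proposition 4.1.** *If $0<r<C_{\rm sh}$, there is $c>0$ such that, for all large $N$ and all $n\le rN$, some unitary encoder has sharpness at least $1-2^{-cN}$.*

*Proof.* Take an optimal ensemble in (2), and put $I_0=I(X:B)$ and $H_0=\sum_xp_xH(\sigma_x)$. Fix $\theta$ with $r/C_{\rm sh}<\theta<1$. Let $n_1=\min\{n,\lfloor\theta NI_0\rfloor\}$ and $n_2=n-n_1$. For large $N$ we have $n_2\le\theta NH_0$.

*The code.* Diagonalize $\sigma_x=\sum_yq(y|x)|e_{x,y}\rangle\langle e_{x,y}|$. For each $u\in[2^{n_1}]$, draw a string $x(u)$ of $N$ letters from $p$. For each $u$ and each $i\in[2^{n_2}]$, draw a string $y(u,i)$ whose $j$-th letter has law $q(\cdot|x_j(u))$. All draws are independent, apart from this conditioning. Set

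$$|c_{u,i}\rangle=\bigotimes_{j=1}^N|e_{x_j(u),\,y_j(u,i)}\rangle.$$

Let $\hat u(\mathbf b)$ be the maximum-likelihood decoder for the code $\{x(u)\}$ over the classical channel with transition probabilities $\operatorname{tr}(E_b\sigma_x)$. Put $M_u=\sum_{\mathbf b:\hat u(\mathbf b)=u}E_{\mathbf b}$.

*Two errors.* Define

$$e_1=1-\frac1D\sum_{u,i}\langle c_{u,i}|M_u|c_{u,i}\rangle.$$

Averaging over $y(u,i)$ turns the codeword into $\bigotimes_j\sigma_{x_j(u)}$. So $\mathbb E e_1$ is the error probability of an i.i.d. random code for a classical memoryless channel, at rate at most $\theta I_0$. This probability is exponentially small at every fixed rate below the mutual information [19]. If $I_0=0$, then $n_1=0$ and $e_1=0$.

For fixed $u$, two codewords are either equal or orthogonal. Call $(u,i)$ *good* if $y(u,i)\ne y(u,i')$ for all $i'\ne i$, and let $e_2$ be the fraction of pairs that are not good. A union bound gives

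$$\mathbb Ee_2\le\mathbb E\min\Big\{1,\,2^{n_2}\prod_jq(y_j|x_j)\Big\},$$

where the pairs $(x_j,y_j)$ are i.i.d. with law $p_xq(y|x)$. If $H_0>0$, Hoeffding's inequality shows that the product is at most $2^{-(1+\theta)NH_0/2}$ except with exponentially small probability. If $H_0=0$, then $n_2=0$ and $e_2=0$. We may therefore fix a code with $e:=e_1+e_2\le2^{-\Omega(N)}$.

*Sharpness.* Let $|\psi\rangle=D^{-1/2}\sum_{u,i}|u,i\rangle_R|c_{u,i}\rangle$. Since $\sigma_x$ is resolved, $\sqrt{E_b}$ maps its support into a line. For fixed $u$ and $\mathbf b$, the vectors $\sqrt{E_{\mathbf b}}|c_{u,i}\rangle$ are therefore parallel.

It follows that the $u$-th diagonal block of $\psi_{\mathbf b}$ has rank at most one, so its trace is at most $\|\psi_{\mathbf b}\|_{\rm sp}$. Choosing $u=\hat u(\mathbf b)$ and summing over $\mathbf b$ gives $\kappa(\psi)\ge1-e_1$.

*Rounding to an isometry.* Define

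$$K=\sum_{u,i}|c_{u,i}\rangle\langle u,i|,\qquad Z=\sum_{(u,i)\text{ good}}M_u|c_{u,i}\rangle\langle u,i|.$$

The good codewords with a given $u$ are orthonormal, so $ZZ^\dagger\le\sum_uM_u^2\le\mathbb I$. Hence

$$\|K\|_1\ge\operatorname{tr}(Z^\dagger K)\ge D(1-e).$$

Claim 3.5 gives $D\le d^N$, so there is a polar decomposition $K=V|K|$ with $V$ an isometry. It defines a unitary encoder. The Choi vector of this encoder has overlap $\|K\|_1/D\ge1-e$ with $\psi$, so the two states are within trace distance $\sqrt{2e}$. The encoder thus has sharpness at least $1-e-\sqrt{2e}$. ∎

Since $g\ge1-2(1-\kappa(\Lambda))$, Proposition 4.1 and Lemma 3.3 prove part 1 of Theorem 3.7, after decreasing $c$.

## 5 Rates Above the Shadow Capacity

We first bound the rate of any state that leaves little entropy in the reference system. We then build such a state from any encoder whose sharpness is not exponentially small.

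### 5.1 One Measurement for Many Blocks

If a system $Q$ is correlated with many blocks, then a single measurement of $Q$ makes all of them purer on average. The gain does not depend on the number of blocks or on the dimension of $Q$.

**Lemma 5.1.** *Let $\tau$ be a state on $QA_1\cdots A_m$ with $\dim A_j=d$. There is a POVM $\{\Gamma_z\}$ on $Q$ such that, for every $j$, the state $\tau^z_{A_j}$ conditioned on the outcome satisfies*

$$\mathbb E_z\operatorname{tr}\big[(\tau^z_{A_j})^2\big]-\operatorname{tr}\big[\tau_{A_j}^2\big]\ge d^{-14}\,\|\tau_{QA_j}-\tau_Q\otimes\tau_{A_j}\|_1^4.$$

We defer the proof to Appendix A.2.

### 5.2 Derivation of the Rate Bound

**Proposition 5.2.** *For every $\xi>0$ there are $\delta>0$ and $N_0$ with the following property. If $N\ge N_0$ and a state $\omega$ on $RA^N$ satisfies $H(R|B^N)\le\delta N$, then $H(R)\le(C_{\rm sh}+\xi)N$. The dimension of $R$ is arbitrary.*

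*Proof.* Fix an integer $\ell\ge4$, to be chosen at the end. Let $\delta=\ell^{-\ell-1}$ and $N\ge\ell^{\ell+1}$. For $0\le t\le\ell+1$, put $m_t=\lceil N\ell^{-t}\rceil$, so that $N\ell^{-t}\le m_t\le2N\ell^{-t}$.

**Step 1: measuring in rounds.** We construct random sets $[N]=G_0\supset G_1\supset\dots\supset G_{\ell+1}$ of unmeasured blocks, with $|G_t|=m_t$. We also construct classical records $X_t$ such that the state of $RA^{G_t}$ given $X_t$ is pure.

Write $\omega$ as a finite mixture of pure states, and let $X_0$ be the label of the component. Given $X_t$, choose a uniformly random subset $G_{t+1}\subset G_t$ of size $m_{t+1}$, and put $S=G_t\setminus G_{t+1}$.

Let $\tau$ be the state that would result from applying $\mathcal I$ to every block in $S$, conditioned on $X_t$ and $G_{t+1}$. Apply Lemma 5.1 to $Q=B^SA'^S$ and the blocks in $G_{t+1}$, obtaining $\{\Gamma_z\}$. The operators

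$$\sqrt{E_{\mathbf b}}\,\langle\mathbf b|\Gamma_z|\mathbf b\rangle\sqrt{E_{\mathbf b}},\qquad\mathbf b\in[d]^S,\tag{5}$$

form a POVM on $A^S$ with outcome $(\mathbf b,z)$. Because $\tau$ is classical on $B^S$, forgetting $\mathbf b$ reproduces the measurement $\{\Gamma_z\}$ on $\tau$. Forgetting $z$ reproduces the noisy measurement $\{E_{\mathbf b}\}$.

Split each operator in (5) into positive rank-one terms, and measure $A^S$ with this finer POVM. Append $G_{t+1}$ and the outcome to $X_t$ to form $X_{t+1}$. The remaining state is again pure.

The record $X_t$ contains $G_t$ and $B^{[N]\setminus G_t}$. In every round, summing out the additional outcomes gives $\{E_{\mathbf b}\}$, whatever the earlier record was. Summing them out from the last round to the first proves the following.

> $(*)$ Stop at $X_t$ and apply the noisy measurement to the blocks in $G_t$. Then the joint state of $RB^N$ is the one obtained directly from $\omega$, even conditioned on the sets $G_1,\dots,G_t$.

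**Step 2: a round with little correlation.** Let $\sigma_{t,j}$ be the state of $A_j$ given $X_t$. Let $\Phi_t=\mathbb E\operatorname{tr}(\sigma_{t,j}^2)$, where $j$ is uniform in $G_t$. Given $X_t$, a uniform element of the random set $G_{t+1}$ is also uniform in $G_t$. Refining a measurement cannot decrease average purity, so Lemma 5.1 yields

$$\Phi_{t+1}-\Phi_t\ge d^{-14}\,\mathbb E\|\tau_{QA_j}-\tau_Q\otimes\tau_{A_j}\|_1^4,$$

where $j$ is uniform in $G_{t+1}$.

Since $0\le\Phi_t\le1$, some $t\in\{1,\dots,\ell\}$ has $\Phi_{t+1}-\Phi_t\le1/\ell$. Fix this $t$. We apply Fact 2.1 to $\tau_{QA_j}$ and $\tau_Q\otimes\tau_{A_j}$, and then use Jensen's inequality, to get

$$\mathbb E\,I(A_j:Q)_\tau\le\varphi(d^{7/2}\ell^{-1/4}).\tag{6}$$

**Step 3: a typical remaining block is nearly resolved.** Condition on a value of $X_t$, and write $G=G_t$. Take $T\subseteq G$ and apply $\mathcal I$ to the blocks in $T$. Given $B^T$, the state of $RA'^TA^{G\setminus T}$ is pure. Therefore

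$$\begin{aligned}H(A'^T|B^T)&=H(RA^{G\setminus T}|B^T)\\&\le H(R|B^T)+k|G\setminus T|\\&\le H(R|B^G)+2k|G\setminus T|.\end{aligned}\tag{7}$$

On the other hand, the chain rule and strong subadditivity give

$$H(A'^T|B^T)\ge\sum_{j\in T}H\big(A'_j\,\big|\,A'^{T\setminus\{j\}}B^T\big).\tag{8}$$

Choose $T=S\cup\{j\}$ with $j$ uniform in $G_{t+1}$. Given $T$, the index $j$ is uniform in $T$, and the $j$-th term of (8) is $H(A'_j|B_jQ)$.

Now average over $X_t$ as well. By $(*)$, the average of $H(R|B^G)$ is $H(R|B^{G_t}X_t)\le H(R|B^N)_\omega\le\delta N$. Combining (7) and (8), we obtain

$$\mathbb E\,H(A'_j|B_jQ)\le\frac{\delta N+2km_{t+1}}{m_t-m_{t+1}}\le\frac{2+8k}\ell.\tag{9}$$

The last inequality uses $\delta\le\ell^{-t-1}$ and $m_t-m_{t+1}\ge N\ell^{-t}/2$.

By data processing, $I(A'_j:Q|B_j)\le I(A'_jB_j:Q)\le I(A_j:Q)$. Hence

$$L(\sigma_{t,j})=H(A'_j|B_j)\le H(A'_j|B_jQ)+I(A_j:Q).$$

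Together with (6) and (9), this gives

$$\mathbb E\,L(\sigma_{t,j})\le\epsilon_\ell:=\frac{2+8k}\ell+\varphi(d^{7/2}\ell^{-1/4}).\tag{10}$$

**Step 4: counting information.** For $0\le s<N$, let $a_s$ be the average of $I(RB^{S'}:B_j)_\omega$ over all sets $S'$ of size $s$ and all $j\notin S'$. The sequence $a_s$ is nondecreasing and lies in $[0,k]$. The chain rule, averaged over all orderings of the blocks, gives

$$I(R:B^N)\le\sum_{s=0}^{N-1}a_s\le Na_{N-m_t}+km_t.\tag{11}$$

Let $j$ be uniform in $G_t$. Put $X=(X_t,j)$, and regard $A_j$ as a single block $A$ with outcome $B$. By $(*)$,

$$a_{N-m_t}=I\big(RB^{[N]\setminus G_t}:B\,\big|\,G_t,j\big)\le I(XR:B)\le C(\epsilon_\ell).$$

The last inequality follows from Claim 3.6 and (10), applied to the finite ensemble of states $\sigma_{t,j}$.

Since $t\ge1$, we have $m_t\le2N/\ell$. Substituting into (11) gives

$$H(R)=I(R:B^N)+H(R|B^N)\le N\Big(C(\epsilon_\ell)+\frac{2k}\ell+\ell^{-\ell-1}\Big).$$

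As $\ell\to\infty$ we have $\epsilon_\ell\to0$, so the expression in parentheses tends to $C_{\rm sh}$ by Claim 3.5. Choose $\ell$ so that it is at most $C_{\rm sh}+\xi$. ∎

### 5.3 From Small Sharpness to Small Entropy

An encoder of sharpness $2^{-o(N)}$ may leave $R$ highly mixed for almost every outcome, so Proposition 5.2 need not apply to its Choi state. We extract a better state from it, following the method of [15].

**Proposition 5.3.** *For every $\delta>0$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $\omega$ be a state on $RA^N$ with $\omega_R=\mathbb I/2^n$ and $\kappa:=\kappa(\omega)\ge2^{-cN}$. Then some state $\omega'$ on $RA^N$ satisfies*

$$H(R)_{\omega'}\ge n-2\log(1/\kappa),\qquad H(R|B^N)_{\omega'}\le\delta N.$$

*Proof.* Choose $\alpha\in(0,1/2)$ with $h(\alpha)+\alpha k\le\delta/2$. Take $c_\alpha$ and $q$ from Lemma 2.2, and put $c=c_\alpha/2$.

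Let $\psi$ purify $\omega$ using an extra system, on which all operators below act trivially. Let $W=\sum_b|b\rangle\otimes\sqrt{E_b}$, which is an isometry from $A$ to $BA'$. Let $v_{\mathbf b}$ be a top unit eigenvector of $\omega_{\mathbf b}$. Define

$$\Psi=W^{\otimes N}\psi,\qquad\Pi=\sum_{\mathbf b}|v_{\mathbf b}\rangle\langle v_{\mathbf b}|_R\otimes|\mathbf b\rangle\langle\mathbf b|_{B^N},\qquad P=(WW^\dagger)^{\otimes N},\qquad\chi=P\Pi\Psi.$$

Since $P\Psi=\Psi$, we have $\langle\Psi|\chi\rangle=\kappa$, and so $\|\chi\|\ge\kappa$. The vector $\chi$ lies in the range of $P$. Hence $\chi/\|\chi\|=W^{\otimes N}\psi'$ for a unit vector $\psi'$. Let $\omega'$ be the marginal of $\psi'$ on $RA^N$.

*The entropy of $R$.* The projector $P$ acts trivially on $R$, so

$$\big(|\chi\rangle\langle\chi|\big)_R\le\big(\Pi|\Psi\rangle\langle\Psi|\Pi\big)_R=\sum_{\mathbf b}\|\omega_{\mathbf b}\|_{\rm sp}|v_{\mathbf b}\rangle\langle v_{\mathbf b}|\le\sum_{\mathbf b}\omega_{\mathbf b}=2^{-n}\mathbb I.$$

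Thus $\omega'_R\le2^{-n}\kappa^{-2}\mathbb I$, which gives the first bound.

*The conditional entropy.* The operator $\Theta=\sum_j(\mathbb I-WW^\dagger)_{B_jA'_j}$ has spectrum in $\{0,\dots,N\}$, and $P$ projects onto its kernel. Hence $\|q(\Theta)-P\|_{\rm sp}\le2^{-c_\alpha N}$. Moreover, $q(\Theta)$ is a sum of operators that each act on at most $\alpha N$ of the pairs $B_jA'_j$.

Let $\Pi_{\mathbf b}$ project onto the span of those $v_{\mathbf b'}$ for which $\mathbf b'$ is within Hamming distance $\alpha N$ of $\mathbf b$. Its rank is at most $2^{N(h(\alpha)+\alpha k)}\le2^{\delta N/2}$. Put $\Pi^+=\sum_{\mathbf b}\Pi_{\mathbf b}\otimes|\mathbf b\rangle\langle\mathbf b|$.

Each term of $q(\Theta)$ changes at most $\alpha N$ letters of $\mathbf b$ and leaves $R$ untouched. So $q(\Theta)\Pi\Psi$ lies in the range of $\Pi^+$, and

$$\frac{\|(\mathbb I-\Pi^+)\chi\|^2}{\|\chi\|^2}\le\frac{2^{-2c_\alpha N}}{\kappa^2}\le2^{-c_\alpha N}.$$

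The left side is the probability that, after the noisy measurement of $\omega'$ returns $\mathbf b$, the system $R$ fails the test $\Pi_{\mathbf b}$. Pinching by $\{\Pi_{\mathbf b},\mathbb I-\Pi_{\mathbf b}\}$ cannot decrease entropy, so

$$H(R|B^N)_{\omega'}\le1+\delta N/2+2^{-c_\alpha N}n.$$

Finally, $\omega_{\mathbf b}\le2^{-n}\mathbb I$ implies $\kappa\le d^N2^{-n}$, and hence $n\le(k+c)N$. The right side above is therefore at most $\delta N$ for large $N$. ∎

*Proof of Theorem 3.7, part 2.* Let $\xi=(r-C_{\rm sh})/2$. Take $\delta$ from Proposition 5.2 and then $c$ from Proposition 5.3, decreased if necessary so that $2c<\xi$.

Suppose $N$ is large and some encoder has sharpness at least $2^{-cN}$. Apply Proposition 5.3 to its Choi state, and Proposition 5.2 to the resulting $\omega'$. This gives

$$(r-2c)N\le H(R)_{\omega'}\le(C_{\rm sh}+\xi)N=(r-\xi)N,$$

a contradiction. So every encoder has sharpness below $2^{-cN}$, and Lemma 3.4 gives $N_{\rm tot}\ge\frac232^{cN/2}$. Replacing $c$ by $c/3$ finishes the proof. ∎

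## 6 Evaluating the Shadow Capacity

### 6.1 General Properties

The classical capacity of the noisy measurement is $C_{\rm cl}=\max I(X:B)$, where the maximum may be restricted to ensembles of pure states [11, 12]. Its entanglement-assisted capacity [12] is

$$C_{\rm ea}=\max_{\omega_{RA}}I(R:B)=\max_\sigma\,[H(\sigma)-L(\sigma)].$$

**Proposition 6.1.**

1. $C_{\rm cl}\le C_{\rm sh}\le C_{\rm ea}$.
2. *If some $E_b$ is invertible, then $C_{\rm sh}=C_{\rm cl}$.*
3. *If $E_b=\sum_yw(b|y)|e_y\rangle\langle e_y|$ for all $b$, with $\{e_y\}$ an orthonormal basis, then all three capacities equal the Shannon capacity of $w$.*
4. *$C_{\rm sh}=k$ if and only if the $E_b$ are the projectors onto an orthonormal basis.*
5. $C_{\rm sh}(\mathcal E_1\otimes\mathcal E_2)=C_{\rm sh}(\mathcal E_1)+C_{\rm sh}(\mathcal E_2)$.

*Proof.* (1) Pure states are resolved, which gives the first inequality. The second follows from the equality case of Claim 3.6.

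(2) If $E_b$ is invertible, then $\sqrt{E_b}\,\sigma\sqrt{E_b}$ has the same rank as $\sigma$. So only pure states are resolved.

(3) We can generate $B$ by measuring in the basis $\{e_y\}$ and passing the result $Y$ through $w$. Thus $I(R:B)\le I(RY:B)=I(Y:B)$, and $C_{\rm ea}$ is at most the capacity of $w$. The inputs $e_y$ show that $C_{\rm cl}$ is at least that capacity.

(4) If $C_{\rm sh}=k$, then $H(\sigma)-L(\sigma)\ge k$ for some $\sigma$, by (1). So $\mathbb I/d$ is resolved, and every $E_b$ has rank at most one. Any $d$ such operators that sum to $\mathbb I$ in dimension $d$ are orthogonal projectors. Conversely, for a basis measurement the single state $\mathbb I/d$ achieves the value $k$.

(5) Products of resolved states are resolved, which proves $\ge$. For the reverse inequality, take an optimal ensemble for $\mathcal E_1\otimes\mathcal E_2$ and purify its states with $R$. By Claim 3.6 and the chain rule,

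$$C_{\rm sh}(\mathcal E_1\otimes\mathcal E_2)=I(XR:B_1B_2)\le I(XRB_2:B_1)+I(XRB_1:B_2).$$

Refine the measurement of $A_2$ to a rank-one POVM with outcome $Z$. Given $(X,Z)$, the state of $RA_1$ is pure. The system $R$ is pure given $(X,B_1,B_2)$, and hence also given the finer data $(X,B_1,Z)$.

By (3), the states of $A_1$ given $(X,Z)$ are therefore resolved. Claim 3.6 now yields $I(XRB_2:B_1)\le I(XZR:B_1)\le C_{\rm sh}(\mathcal E_1)$. The other term is bounded in the same way. ∎

Koh and Grewal's inconsequential channels [2, Appendix C] are those with $E_b=|b\rangle\langle b|$ for all $b$. By part 4, these are the only channels, up to a preceding unitary, for which $o(n)$ spare qubits can avoid an exponential overhead.

### 6.2 Examples

#### 6.2.1 Depolarizing Channel

For a single qubit, $E_0$ and $E_1=\mathbb I-E_0$ commute. Part 3 of Proposition 6.1 therefore covers every single-qubit channel.

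For $\mathcal D_{1,f}(\sigma)=f\sigma+(1-f)\mathbb I/2$ with $f\in[0,1]$, the channel $w$ is binary symmetric, and

$$C_{\rm sh}(\mathcal D_{1,f})=1-h\Big(\frac{1-f}2\Big).$$

At $f=0.98$ this is approximately $0.919$, so the critical number of spare qubits is approximately $0.088n$.

#### 6.2.2 Amplitude Damping Channel

Let $\mathrm{AD}_{1,p}$ be amplitude damping with survival probability $p\in(0,1)$. Then $E_1=p|1\rangle\langle1|$, so $w$ is the Z-channel, and

$$C_{\rm sh}(\mathrm{AD}_{1,p})=\log\big(1+p(1-p)^{(1-p)/p}\big).$$

#### 6.2.3 Flagged Random Rotations

The next example separates the shadow capacity from both of its neighbors. Let $k=2a+1$, and fix a complete set of $2^a+1$ mutually unbiased bases on $a$ qubits [20].

The channel $\mathcal F$ picks one of these bases uniformly at random. It rotates that basis to the computational basis on the first $a$ qubits, and overwrites the last $a+1$ qubits with the label of the basis. Let $\mathcal F_f(\sigma)=f\mathcal F(\sigma)+(1-f)\mathbb I/d$.

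**Claim 6.2.** *We have $C_{\rm sh}(\mathcal F)=a$ and $C_{\rm cl}(\mathcal F)<1$. For every $f\in[0,1)$ we have $C_{\rm sh}(\mathcal F_f)<1$, although $C_{\rm ea}(\mathcal F_f)\to a$ as $f\to1$.*

*Proof.* The nonzero effects of $\mathcal F$ are $(2^a+1)^{-1}|e\rangle\langle e|\otimes\mathbb I$, where $e$ ranges over the vectors of all the bases. The state $2^{-a}\mathbb I\otimes|0\rangle\langle0|$ is resolved, so $C_{\rm sh}\ge a$. The outcome depends on only $a$ qubits, so $C_{\rm ea}\le a$. Hence both equal $a$.

Every $a$-qubit state $\sigma$ satisfies $\sum_e\langle e|\sigma|e\rangle^2=1+\operatorname{tr}\sigma^2\le2$, because the traceless operators diagonal in the different bases decompose the space of traceless operators orthogonally. Entropy is at least collision entropy, so $H(B|X)\ge2\log(2^a+1)-1$. Also $H(B)\le a+\log(2^a+1)$. Therefore $C_{\rm cl}(\mathcal F)<1$.

The effects of $\mathcal F_f$ are $fE_b+(1-f)\mathbb I/d$. They are invertible, and they arise from those of $\mathcal F$ by classical post-processing. Thus $C_{\rm sh}(\mathcal F_f)=C_{\rm cl}(\mathcal F_f)\le C_{\rm cl}(\mathcal F)<1$. The last assertion holds because $H(\sigma)-L(\sigma)$ is jointly continuous in $\sigma$ and the effects. ∎

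So the shadow capacity is discontinuous in the noise channel. For $f$ close to one, each outcome of $\mathcal F_f$ can carry almost $a$ bits of information about a reference system. Even so, no encoding can produce efficient shadows at a rate of one qubit per block.

## 7 Concluding Remarks and Open Problems

For every noise channel acting independently on blocks of fixed size, we found the device size at which classical shadows pass from exponential cost to their noiseless cost. The threshold is given by (2). The upper bound needs only a fixed unitary after the random Clifford, while the lower bound allows arbitrary channels, adaptivity between copies, and arbitrary post-processing.

Several questions remain.

1. **The exponent above capacity.** Our constant $c$ comes from a compactness argument and is not explicit. What is the optimal exponent as a function of the rate?
2. **Noisy and efficient encoders.** As in [2], the noise does not depend on the unitary, which is most realistic when readout errors dominate. Our encoder is a random code, and we make no claim about its gate count or the cost of computing (4). Can the capacity be reached efficiently, and what survives under gate noise?
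3. **Feed-forward within a copy.** We measure all blocks at once. If the encoding of later blocks may depend on earlier outcomes for the same copy, the random orderings in Proposition 5.2 are no longer available. Can such feed-forward raise the capacity?

## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 2.2

Since $h(\mu)/\sqrt\mu\to0$ as $\mu\to0$, we may choose $0<\mu\le\alpha/2$ with $h(\mu)\le\alpha\sqrt\mu/4$. Let $s=\lceil\mu N\rceil$ and $t=\lfloor\alpha N/2\rfloor$, and let $T_t$ be the Chebyshev polynomial of degree $t$. Define

$$q(x)=\frac{T_t\big(1+(s-x)/N\big)}{T_t(1+s/N)}\prod_{i=1}^{s-1}\Big(1-\frac xi\Big).$$

This polynomial has degree at most $\alpha N$, equals one at zero, and vanishes at $1,\dots,s-1$.

For an integer $x\in[s,N]$, the numerator has absolute value at most one. The product has absolute value $\binom{x-1}{s-1}\le2^{h(\mu)N}$. For $y\in[0,1]$ we have

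$$T_t(1+y)\ge\tfrac12(1+\sqrt y)^t\ge\tfrac12\,2^{t\sqrt y}.$$

Hence $|q(x)|\le2^{1+h(\mu)N-t\sqrt\mu}\le2^{2-\alpha\sqrt\mu N/4}$. So $c_\alpha=\alpha\sqrt\mu/5$ works for large $N$. ∎

### A.2 Proof of Lemma 5.1

We may restrict $Q$ to the support of $\tau_Q$ and complete the POVM arbitrarily on the kernel. Let $P_1,\dots,P_{d^2}$ be a Hilbert–Schmidt orthonormal basis of the Hermitian operators on $\mathbb C^d$. The operators $M_{a,\pm}=(\mathbb I\pm P_a)/(2d^2)$ form a POVM.

For a string $z=(z_1,\dots,z_m)$ of its outcomes, put

$$\tau_z=\operatorname{tr}_{A_1\cdots A_m}\big[(\mathbb I\otimes M_{z_1}\otimes\dots\otimes M_{z_m})\tau\big],\qquad\Gamma_z=\tau_Q^{-1/2}\tau_z\tau_Q^{-1/2}.$$

Since $\sum_z\tau_z=\tau_Q$, the $\Gamma_z$ form a POVM. It is the pretty good measurement for $z$, and it does not depend on $j$.

Now fix $j$ and expand

$$\Delta:=\tau_{QA_j}-\tau_Q\otimes\tau_{A_j}=\sum_aY_a\otimes P_a.$$

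Each $Y_a$ is Hermitian and traceless. As $\|P_a\|_1\le\sqrt d$, some index $a$ has $\|Y_a\|_1\ge d^{-5/2}\|\Delta\|_1$.

For this $a$, let $\zeta(z)=\pm1$ if $z_j=(a,\pm)$, and let $\zeta(z)=0$ otherwise. Then

$$\sum_z\zeta(z)\tau_z=d^{-2}\big(Y_a+\operatorname{tr}(P_a\tau_{A_j})\,\tau_Q\big).$$

Using $\operatorname{tr}Y_a=0$, we obtain

$$\begin{aligned}\mathbb E_z\Big[\zeta(z)\operatorname{tr}\big(P_a(\tau^z_{A_j}-\tau_{A_j})\big)\Big]&=\sum_z\zeta(z)\operatorname{tr}(\Gamma_zY_a)\\&=d^{-2}\big\|\tau_Q^{-1/4}Y_a\tau_Q^{-1/4}\big\|_2^2\\&\ge d^{-2}\|Y_a\|_1^2\\&\ge d^{-7}\|\Delta\|_1^2.\end{aligned}$$

The first inequality is Hölder's inequality with exponents $4,2,4$, together with $\operatorname{tr}\tau_Q=1$.

By Cauchy–Schwarz, the square of the left side is at most $\mathbb E_z\|\tau^z_{A_j}-\tau_{A_j}\|_2^2$. Since $\mathbb E_z\tau^z_{A_j}=\tau_{A_j}$, this expectation equals $\mathbb E_z\operatorname{tr}[(\tau^z_{A_j})^2]-\operatorname{tr}[\tau_{A_j}^2]$, which proves the lemma. ∎
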